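# Sun Bin Never Faces a Photo Finish in a Long Match

Claude

*Autonomous unpublished manuscript*

**Introduction**

According to legend, Sun Bin won a match of three horse races for his patron by giving the first race away. In [M], Dana Mackenzie studies a card version of the problem, posed by Howard Stern. A deck numbered 1 to $2N$ is dealt at random into two hands of $N$ cards. Player 2 knows only the order of the cards within each hand. He must pair his cards with his opponent's so as to maximize the expected number of tricks he wins.

Mackenzie shows that for large $N$ the best strategy is one of the following strategies $\pi_k$. Player 2 throws $k$ tricks, by playing his $i$-th lowest card against the opponent's $i$-th highest for $i\le k$. He plays the remaining cards in order.

For the best value of $k$, [M] offers two formulas. Put
$$\Delta_k=\sum_{j=0}^{N-k}\binom{2N}{j}-\binom{2N}{N}.$$
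The "approximate" and "exact" formulas are
$$k(N)=\max\{k:\Delta_k\ge 0\},\qquad k^*(N)=\max\Big\{k:\Delta_k+\binom{N}{k-1}^2\ge 0\Big\}.$$
The extra summand, which Mackenzie calls the nuisance term, is there because a thrown trick is occasionally won. He states that $k^*(N)-k(N)$ is 0 or 1, and reports that he knows no case in which it is 1.

The nuisance term is tiny compared with the distance between consecutive numbers $\Delta_k$, but this does not settle the matter. The sequence $\Delta_k$ changes sign, and one of its terms might land very close to zero. For $N=7$, for instance, $\Delta_2=3473-3432=41$, while the nuisance term is 49. Had the 41 been negative, the two formulas would have disagreed.

I will prove a lower bound that rules out such a photo finish in every sufficiently long match.

**Main Theorem.** There is an effectively computable $N_0$ such that, for every $N\ge N_0$:

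(a) $|\Delta_k|>1.01^N$ for all $1\le k\le N$;

(b) $k^*(N)=k(N)$;

(c) $\pi_{k(N)}$ is the only optimal strategy.

Part (c) uses Mackenzie's theorem on the form of optimal strategies. Parts (a) and (b) are independent of [M]. The main work is to prove a fact about central binomial coefficients.

**Separation Theorem.** For all $N$ beyond an effectively computable bound, and all integers $a,q$ with $1\le q\le 1.002^N$,
$$\left|\,4^N-\frac aq\binom{2N}{N}\right|\ \ge\ 1.015^N .$$

**Comments on the two theorems:**

(1) The Separation Theorem is a statement about rational approximation to Wallis's ratio. Under the same hypotheses, it gives
$$\left|\frac{2\cdot4\cdots(2N)}{1\cdot3\cdots(2N-1)}-\frac aq\right|>3.95^{-N}.$$
The trivial bound for the distance between these two fractions is the reciprocal of the product of their denominators, which is $4^{-N+o(N)}/q$. That is too weak to exclude the nuisance term. I know of no earlier result that replaces 4 by a smaller constant.

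(2) Strictly speaking, the nuisance term should be $\sum_{j<k}\binom Nj^2$, as Lemma 1.2 of [M] shows. The formula printed there retains only the last summand. I treat both versions, and neither changes the answer when $N\ge N_0$.

(3) I have not computed $N_0$, and the proof would give a very large value. I make no claim about smaller $N$.

(4) The plan of the proof is to exclude an extremely good approximation by constructing a moderately good one. This is the hypergeometric method of Thue and Siegel. Its closest earlier use that I know is in bounding the distance from $(3/2)^k$ to the nearest integer, by Beukers [B] and Zudilin [Z2]. Rational functions built from blocks of consecutive factors are familiar from the work of Nesterenko and Zudilin. The technique of counting their common prime factors with a periodic step function is due to Chudnovsky, Rukhadze and Hata. Both are described in [Z1]. My contribution is a construction that applies to $4^N$ and $\binom{2N}{N}$.

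(5) Chatwin and Mackenzie give a later treatment of the game in [CM]. As I recall, it removes the restriction to large $N$ from the description of the optimal strategy. I have not had access to its text, and I use nothing from it.

The paper has four sections.

**I. The Nuisance Term.** The Main Theorem is deduced from the Separation Theorem.

**II. Three Sums of Residues.** A rational function with three blocks of poles gives three rational numbers whose sum is zero. I estimate their sizes.

**III. The One-Arc Lemma.** I bound the power of each prime in the three numbers. This is the longest step, and it ends in a finite calculation, which is displayed in two tables.

**IV. The Separation Theorem.** The pieces are combined to produce a positive integer that is smaller than one of its divisors.

## I. The Nuisance Term

Write $C=\binom{2N}{N}$ for the number of deals. Let $F(\pi)$ be the total number of tricks that strategy $\pi$ wins over all deals. I need two results from [M].

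**No Gaps Theorem.** (Mackenzie, [M, Theorem 3.5]) For sufficiently large $N$, every optimal strategy is $\pi_k$ for some $1\le k\le N/2$. The threshold given in [M] is $10^7$.

**Diagonal Sums.** (Mackenzie, [M, Lemma 1.7]) Let $\bar s_k$ be the total number of tricks won by the cards that $\pi_k$ does not throw. Then $\bar s_k-\bar s_{k-1}=\Delta_k$.

Passing from $\pi_{k-1}$ to $\pi_k$ adds one thrown trick, in which player 2's $k$-th lowest card meets player 1's $k$-th highest. Player 2 wins it exactly when he holds fewer than $k$ of the $N$ lowest cards in the deck. Hence
$$F(\pi_k)-F(\pi_{k-1})=\Delta_k+e_k,\qquad e_k=\sum_{j=0}^{k-1}\binom Nj^2. \tag{1.1}$$
Write $e_k'=\binom N{k-1}^2$ for the term in the definition of $k^*(N)$.

**Proof of the Main Theorem, assuming the Separation Theorem.** Let $N$ be large and put $K=\lceil\sqrt{N\ln N}\,\rceil$.

*Case 1: $k\ge K$.* By Hoeffding's inequality and the bound $C\ge 4^N/(2\sqrt N)$,
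$$\sum_{j=0}^{N-k}\binom{2N}{j}\le 4^Ne^{-k^2/N}\le \frac{4^N}{N}\le\frac C4 .$$
So $\Delta_k\le-3C/4$. Since $\sum_{j=0}^N\binom Nj^2=C$, symmetry gives $e_k\le C/2$ when $k\le N/2$. Also $e'_k\le 4^N/N\le C/4$ for every $k$.

*Case 2: $1\le k<K$.* Summing the $2N$-th row of Pascal's triangle from the center gives
$$2\Delta_k=4^N-\left(3+2\sum_{i=1}^{k-1}\frac{N(N-1)\cdots(N-i+1)}{(N+1)(N+2)\cdots(N+i)}\right)C .$$
The number in parentheses can be written as $a/q$, where
$$q=(N+1)\cdots(N+k-1)\le(2N)^K\le1.002^N .$$
The Separation Theorem therefore gives
$$|\Delta_k|\ge\tfrac12\,1.015^N>1.01^N>KN^{2K}\ge e_k\ge e_k' .$$

The two cases prove (a). They also show that $\Delta_k+e'_k$ is nonzero and has the sign of $\Delta_k$, which proves (b).

The same holds for $\Delta_k+e_k$ when $k\le N/2$. The sequence $\Delta_k$ is decreasing, and $\Delta_1>0$, so $1\le k(N)<K\le N/2$. By (1.1), $F(\pi_k)$ increases strictly up to $k=k(N)$ and then decreases strictly as long as $k\le N/2$. Part (c) now follows from the No Gaps Theorem. □

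## II. Three Sums of Residues

Here is the idea behind the construction. A counterexample to the Separation Theorem would be an equation of the form

$$\text{(small number)}+\text{(multiple of all primes between $N$ and $2N$)}=\text{(multiple of $4^N$)}.$$

I will construct a second equation of the same kind. Its "small number" will be far larger, but still slightly less than the product of those primes. Section IV shows that the two equations cannot coexist.

Let $n$ be a positive integer. Eventually $n$ will be about $N/16$. A *half-integer* means an element of $\mathbb Z+\frac12$. Define four disjoint sets:

- $P_1$, the integers from $13n$ to $16n$ inclusive;
- $P_2$, the integers from $0$ to $5n$ inclusive;
- $P_3$, the half-integers between $0$ and $2n$;
- $Z$, the half-integers between $6n$ and $16n$.

Put $P=P_1\cup P_2\cup P_3$ and
$$R(z)=\frac{\prod_{x\in Z}(z-x)}{\prod_{x\in P}(z-x)} .$$
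All the poles are simple. The residue at $w\in P$ is
$$\rho(w)=\frac{\prod_{x\in Z}(w-x)}{\prod_{x\in P,\ x\ne w}(w-x)}. \tag{2.1}$$
Let $S_i=\sum_{w\in P_i}\rho(w)$. The numerator of $R$ has degree $10n$ and its denominator has degree $10n+2$. Therefore
$$S_1+S_2+S_3=0. \tag{2.2}$$

The sizes of these sums are governed by two constants:
$$\alpha=\ln\frac{10^{10}\,11^{11}\,14^{14}}{3^3\,16^{32}}=-5.66917\ldots,\qquad
\beta=\ln\frac{154^{13}}{63^6\,50^5\,11^2}=16.26566\ldots$$

**Lemma 2.1.** $S_1>0$, and $\ln S_1=\alpha n+O(\ln n)$.

**Proof.** Write $R=WE$, where $W$ consists of the poles in $P_1$ and the $3n$ zeros between $13n$ and $16n$. The residue of $W$ at $w\in P_1$ is $c_{w-13n}\,c_{16n-w}$, where
$$c_m=\prod_{j=1}^m\frac{j-\frac12}{j}.$$
These residues are positive, and they add up to 1 because $W(z)\sim1/z$ at infinity. So $S_1$ is a weighted average of the positive numbers $E(w)$, $w\in P_1$. The weight of $w=16n$ is $c_{3n}\ge 1/(6n)$.

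The function $zE(z)$ is a product of $7n$ factors $(z-x)/(z-x')$ with $x'<x<13n$. Each factor is positive and increasing for $z\ge13n$. Hence
$$\frac{E(16n)}{6n}\le S_1\le\frac{16}{13}E(16n).$$
Up to a factor $e^{O(\ln n)}$, the number $E(16n)$ equals
$$\frac{(10n)!}{(3n)!}\cdot\frac{(11n)!}{(16n)!}\cdot\frac{(14n)!}{(16n)!}.$$
Stirling's formula finishes the proof. □

**Lemma 2.2.** $|S_3|\le e^{\beta n+O(\ln n)}$.

**Proof.** Let $w=j+\frac12$, where $0\le j<2n$. Up to signs and factors $e^{O(\ln n)}$, the products in (2.1) over $Z,P_1,P_2,P_3$ are, respectively,
$$\frac{(16n-j)!}{(6n-j)!},\qquad\frac{(16n-j)!}{(13n-j)!},\qquad j!\,(5n-j)!,\qquad j!\,(2n-j)!.$$
Thus, uniformly in $j$,
$$|\rho(w)|=\frac{(13n-j)!\ e^{O(\ln n)}}{(6n-j)!\,(5n-j)!\,(2n-j)!\,j!^2}=e^{n\Phi(j/n)+O(\ln n)},$$
where
$$\Phi(t)=(13-t)\ln(13-t)-(6-t)\ln(6-t)-(5-t)\ln(5-t)-(2-t)\ln(2-t)-2t\ln t .$$
On $(0,2)$, the derivative $\Phi'(t)$ has the sign of
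$$(6-t)(5-t)(2-t)-t^2(13-t)=60-52t.$$
So the maximum of $\Phi$ is $\Phi(15/13)=\beta$. Summing the $2n$ terms gives the result. □

## III. The One-Arc Lemma

The next task is to turn $S_1,S_2,S_3$ into integers, using as small a multiplier as possible. Write $v_p$ for the exponent of the prime $p$ in a rational number. Every factor in (2.1) is half of a nonzero integer of absolute value at most $32n$.

**Lemma 3.1.** The exponents $v_2(S_1)$ and $v_2(S_2)$ are at least $-16n-O(\ln n)$, and $v_2(S_3)\ge16n-O(\ln n)$.

**Proof.** Counting multiples of each power of 2 shows that a product of $m$ consecutive nonzero integers of absolute value at most $16n$ has $v_2=m+O(\ln n)$. Each half-integer has $v_2=-1$.

If $w$ is an integer, the numerator of (2.1) consists of $10n$ half-integers. The denominator consists of $2n$ half-integers and $8n+1$ integers, and the integers form at most three runs. Hence
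$$v_2(\rho(w))=-10n+2n-8n+O(\ln n).$$
If $w$ is a half-integer, the integer and half-integer factors exchange roles, and
$$v_2(\rho(w))=10n-2n+8n+O(\ln n).\qquad\square$$

Call a prime $p$ *good* if $p\ge13$, $p^2>32n$ and $p\nmid n$. Call the other odd primes *bad*. There are only $O(\sqrt n)$ bad primes, so a crude bound will do for them. Congruences between half-integers make sense modulo any odd number, because 2 is invertible.

**Lemma 3.2.** For every odd prime $p$ and each $i$, we have $v_p(S_i)\ge-3\lfloor\log_p(32n)\rfloor$.

**Proof.** Fix a pole $w$ and a power $Q=p^s$ with $s\ge1$. In each of our four sets, the number of elements congruent to $w$ modulo $Q$ differs by less than 1 from the size of the set divided by $Q$. So the number of such zeros minus the number of such poles exceeds $-4-2/Q$, and is therefore at least $-4$.

The pole $w$ itself is omitted from (2.1). Thus $Q$ contributes at least $-3$ to $v_p(\rho(w))$. Powers $Q>32n$ contribute nothing. □

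For good primes we must count exactly. For $y>0$ and real $\xi$, define
$$\nu_y(\xi)=\#\big(\tfrac12+6y,\ \tfrac12+16y\big)-\#[13y,16y]-\#[0,5y]-\#\big[\tfrac12,\ \tfrac12+2y\big].$$
Here $\#I$ means the number of integers $t$ for which $\xi+t\in I$. The first interval is open and the other three are closed.

To see the purpose of this function, take $y=n/p$ and $\xi=r/p$, where $p$ is an odd prime and $r$ is an integer. The integers congruent to $r$ modulo $p$ are the numbers $p(\xi+t)$. The half-integers congruent to $r$ are the numbers $p(\xi+t-\frac12)$. Hence
$$\nu_{n/p}(r/p)=\#\{x\in Z:x\equiv r\}-\#\{x\in P:x\equiv r\}. \tag{3.1}$$

Regard $\nu_y$ as a function on the circle $\mathbb R/\mathbb Z$. It has

- upward steps at $5y,\ 16y,\ \frac12+2y,\ \frac12+6y$;
- downward steps at $0,\ 13y,\ \frac12,\ \frac12+16y$.

The lengths of the four intervals cancel. So away from the steps, with braces denoting fractional parts,
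$$\nu_y(\xi)=\sum_{\text{upward }u}\{u-\xi\}-\sum_{\text{downward }d}\{d-\xi\}.$$
It follows that $\nu_y$ has period 1 in $y$. It also follows that, for $0<y<1$ and away from the steps,
$$\nu_{1-y}(\xi)=-\nu_y(-\xi). \tag{3.2}$$

Call $y$ *critical* if an upward step coincides with a downward step. Comparing the sixteen pairs shows that this happens exactly when one of $10y,12y,14y,32y$ is an integer, or $22y$ is an odd integer. In particular, $n/p$ is not critical when $p$ is good. If $y$ is not critical, the value of $\nu_y$ at a step is the lower of its two one-sided limits.

Between consecutive critical values of $y$, steps can pass one another only if they point in the same direction. So the cyclic sequence of values of $\nu_y$ stays the same, apart from the momentary loss of an intermediate value when two such steps meet. One sample value of $y$ therefore determines the minimum of $\nu_y$, and the number of arcs on which it is attained, throughout the interval.

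Table 3.1 lists all 35 intervals in $(0,\frac12)$. Each row is obtained by sorting the eight steps for the sample $y$ and reading off the values, starting just to the right of $\xi=0$. Together with (3.2), the table shows that the minimum is always $-1$ or $-2$. For noncritical $y$, define
$$h(y)=\begin{cases}-1&\text{if the minimum of $\nu_y$ is $-2$,}\\ \ \ 1&\text{if the minimum is $-1$ and is attained on only one arc,}\\ \ \ 0&\text{otherwise.}\end{cases}$$
By (3.2), $h(1-y)$ is read from the maximum of $\nu_y$ in the same way.

| Interval | Sample $y$ | Values of $\nu_y$ | $h(y)$ | $h(1-y)$ |
|---|---|---|---|---|
| (0, 1/32) | .02 | −1, 0, −1, 0, −1, 0, 1, 0 | 0 | 1 |
| (1/32, 1/22) | .04 | 0, −1, 0, −1, −2, −1, 0, 1 | −1 | 1 |
| (1/22, 1/16) | .055 | 0, 1, 0, −1, 0, −1, 0, 1 | 0 | 0 |
| (1/16, 1/14) | .067 | −1, 0, 1, 0, −1, 0, −1, 0 | 0 | 1 |
| (1/14, 1/12) | .08 | 0, −1, 0, 1, 0, 1, 0, 1 | 1 | 0 |
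| (1/12, 3/32) | .09 | −1, 0, −1, 0, 1, 0, 1, 0 | 0 | 0 |
| (3/32, 1/10) | .097 | 0, −1, 0, −1, 0, −1, 0, 1 | 0 | 1 |
| (1/10, 1/8) | .11 | 0, 1, 0, −1, −2, −1, 0, 1 | −1 | 0 |
| (1/8, 3/22) | .13 | −1, 0, 1, 0, −1, 0, −1, 0 | 0 | 1 |
| (3/22, 1/7) | .14 | −1, 0, 1, 0, 1, 0, 1, 0 | 1 | 0 |
| (1/7, 5/32) | .145 | −1, 0, 1, 0, 1, 2, 1, 0 | 1 | −1 |
| (5/32, 1/6) | .16 | 1, 0, −1, 0, −1, 0, 1, 2 | 0 | −1 |
| (1/6, 3/16) | .18 | 1, 0, −1, −2, −1, 0, 1, 2 | −1 | −1 |
| (3/16, 1/5) | .19 | 0, 1, 0, −1, −2, −1, 0, 1 | −1 | 0 |
| (1/5, 3/14) | .21 | −1, 0, 1, 0, −1, 0, −1, 0 | 0 | 1 |
| (3/14, 7/32) | .216 | −1, 0, 1, 0, 1, 0, 1, 0 | 1 | 0 |
| (7/32, 5/22) | .222 | 0, −1, 0, −1, 0, 1, 0, 1 | 0 | 0 |
| (5/22, 1/4) | .24 | 1, 0, 1, 0, −1, 0, 1, 2 | 1 | −1 |
| (1/4, 9/32) | .27 | −2, −1, 0, 1, 2, 1, 0, −1 | −1 | −1 |
| (9/32, 2/7) | .283 | −1, −2, −1, 0, 1, 0, 1, 0 | −1 | 0 |
| (2/7, 3/10) | .29 | −1, 0, −1, 0, 1, 0, 1, 0 | 0 | 0 |
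| (3/10, 5/16) | .305 | −1, 0, 1, 0, −1, 0, 1, 0 | 0 | 0 |
| (5/16, 7/22) | .315 | −1, 0, −1, 0, 1, 0, −1, 0 | 0 | 1 |
| (7/22, 1/3) | .325 | −1, 0, 1, 0, 1, 0, 1, 0 | 1 | 0 |
| (1/3, 11/32) | .34 | −1, 0, −1, 0, −1, 0, 1, 0 | 0 | 1 |
| (11/32, 5/14) | .352 | 0, −1, 0, −1, −2, −1, 0, 1 | −1 | 1 |
| (5/14, 3/8) | .365 | 0, 1, 0, −1, 0, −1, 0, 1 | 0 | 0 |
| (3/8, 2/5) | .39 | 0, −1, 0, 1, 0, −1, 0, 1 | 0 | 0 |
| (2/5, 13/32) | .403 | −1, 0, −1, 0, 1, 0, 1, 0 | 0 | 0 |
| (13/32, 9/22) | .408 | 0, −1, 0, −1, 0, −1, 0, 1 | 0 | 1 |
| (9/22, 5/12) | .412 | 0, 1, 0, 1, 0, −1, 0, 1 | 1 | 0 |
| (5/12, 3/7) | .42 | −1, 0, 1, 0, 1, 0, −1, 0 | 0 | 0 |
| (3/7, 7/16) | .433 | −1, 0, 1, 2, 1, 0, −1, 0 | 0 | −1 |
| (7/16, 15/32) | .46 | −2, −1, 0, 1, 2, 1, 0, −1 | −1 | −1 |
| (15/32, 1/2) | .48 | 0, −1, −2, −1, 0, 1, 0, 1 | −1 | 0 |

**Table 3.1.** The step functions $\nu_y$ and $h$.

**Lemma 3.3. (The One-Arc Lemma.)** If $p$ is good, then $v_p(S_i)\ge h(n/p)$ for $i=1,2,3$.

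**Proof.** Put $y=n/p$. No factor in (2.1) is divisible by $p^2$. So if the pole $w$ is congruent to $r$ modulo $p$, then (3.1) gives
$$v_p(\rho(w))=\nu_y(r/p)+1 .$$
This settles the cases $h(y)=-1$ and $h(y)=0$.

Now suppose that $h(y)=1$. Every residue is $p$-integral, and we must show that those not divisible by $p$ cancel within each block. I use a standard source of congruences for hypergeometric sums, the residue theorem over $\mathbb F_p$.

Represent the arc on which $\nu_y=-1$ by a closed real interval $J$ of length less than 1. Let $I$ be the set of integers $r$ with $r/p\in J$. These integers are consecutive, and they are distinct modulo $p$. Only poles congruent to an element of $I$ contribute to $S_i$ modulo $p$, so we may assume that $I$ is nonempty.

Reducing $R$ modulo $p$ and cancelling common factors gives
$$\bar R(z)=\prod_{r\bmod p}(z-r)^{\nu_y(r/p)}.$$
This function has degree $-2$. Its poles are simple and are the elements of $I$. Their residues $\sigma_r\in\mathbb F_p$ therefore satisfy
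$$\sum_{r\in I}\sigma_r=0. \tag{3.3}$$

Let $w$ be a pole of $R$ congruent to $r\in I$. Collect the factors of (2.1) that are divisible by $p$:
$$\lambda(w)=\frac{\prod_{x\in Z,\ x\equiv r}(w-x)}{\prod_{x\in P,\ x\equiv r,\ x\ne w}(w-x)} .$$
The numerator and denominator have equally many factors, so $v_p(\lambda(w))=0$. The remaining factors of (2.1) reduce to $\sigma_r$. Hence $\rho(w)\equiv\lambda(w)\sigma_r$, and
$$S_i\equiv\sum_{r\in I}\Lambda_i(r)\,\sigma_r\pmod p,\qquad \Lambda_i(r)=\sum_{w\in P_i,\ w\equiv r}\lambda(w).$$

I claim that $\Lambda_i(r)$ does not depend on $r\in I$. Because $y$ is not critical, there is no step in the interior of $J$. Only downward steps occur at its left end, and only upward steps at its right end. Given our choice of open and closed intervals, it follows that for each integer $t$, the membership of $\xi+t$ in each of the four intervals is constant as $\xi$ ranges over $J$.

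Consequently, if $r$ and $r+1$ belong to $I$, translation by 1 maps the elements of $Z$ congruent to $r$ bijectively onto those congruent to $r+1$. It does the same for each of $P_1,P_2,P_3$. Translation preserves differences, so $\lambda(w+1)=\lambda(w)$ for every pole $w\equiv r$. This proves the claim, and (3.3) gives $S_i\equiv0\pmod p$. □

**Example.** Take $n=1$ and $p=13$, so that $h(n/p)=1$. In the proof of Lemma 2.1, the weights are proportional to $5,3,3,5$. Modulo 13, the values $E(13),\dots,E(16)$ are units proportional to $1,4,5,4$. No term of $S_1$ is divisible by 13, but $5+12+15+20=52$ is.

For the largest primes, $S_2$ contains one more factor of $p$ than Lemma 3.3 guarantees.

**Lemma 3.4.** If $p$ is a prime with $16n<p<32n$, then $v_p(S_2)\ge h(n/p)+1$.

**Proof.** Let $w\in P_2$. In the denominator of (2.1), the integer factors have absolute value at most $16n$, and the half-integer factors have absolute value less than $5n$. None is divisible by $p$, so $v_p(\rho(w))\ge0$. This suffices when $p>22n$, because then $h(n/p)=-1$.

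When $p<22n$, we have $h(n/p)=0$. In this case $w+p/2$ lies between $8n$ and $16n$, so it belongs to $Z$. It supplies a factor of $p$ in the numerator. □

It remains to add up the contributions of the good primes.

**Lemma 3.5.** There is a constant $\gamma<10.534$ such that
$$\prod_{p\text{ good}}p^{-h(n/p)}=e^{\gamma n+o(n)}.$$

**Proof.** The product is finite, since $h=0$ on $(0,1/32)$. For $0<a<b\le1$, the primes with $\{n/p\}\in(a,b)$ are those in the intervals $\big(n/(t+b),\,n/(t+a)\big)$, $t=0,1,2,\dots$. By the prime number theorem, their logarithms add up to $\mu(a,b)n+o(n)$, where
$$\mu(a,b)=\sum_{t=0}^\infty\Big(\frac1{t+a}-\frac1{t+b}\Big)=\psi(b)-\psi(a)$$
and $\psi=\Gamma'/\Gamma$. Summing over $t$ is legitimate because the intervals with $t\ge T$ contribute only $O(n/T)$ in total. Omitting the primes that are not good changes the sum by $o(n)$.

Table 3.2 lists the intervals in $(0,1)$ on which $h\neq0$, with adjacent intervals of Table 3.1 merged. The values of $\mu$ are rounded up where $h=-1$ and down where $h=1$.

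| $h=-1$ | $\mu\le$ | $h=1$ | $\mu\ge$ |
|---|---|---|---|
| (1/32, 1/22) | 10.0222 | (1/14, 1/12) | 2.0175 |
| (1/10, 1/8) | 2.0353 | (3/22, 5/32) | 0.9602 |
| (1/6, 1/5) | 1.0431 | (3/14, 7/32) | 0.1007 |
| (1/4, 2/7) | 0.5420 | (5/22, 1/4) | 0.4275 |
| (11/32, 5/14) | 0.1236 | (7/22, 1/3) | 0.1595 |
| (7/16, 1/2) | 0.3459 | (9/22, 5/12) | 0.0521 |
| (17/32, 4/7) | 0.1683 | (13/22, 19/32) | 0.0105 |
| (23/32, 17/22) | 0.1386 | (9/14, 2/3) | 0.0751 |
| (13/16, 6/7) | 0.0963 | (15/22, 11/16) | 0.0166 |
| | | (11/14, 4/5) | 0.0333 |
| | | (19/22, 7/8) | 0.0230 |
| | | (9/10, 29/32) | 0.0119 |
| | | (13/14, 15/16) | 0.0162 |
| | | (21/22, 1) | 0.0773 |
| **Total** | **14.5153** | **Total** | **3.9814** |

**Table 3.2.** The contributions to $\gamma$.

Thus $\gamma\le14.5153-3.9814=10.5339$. □

## IV. The Separation Theorem

We can now write down the second equation promised in Section II. Let $G_n$ be the product of the primes between $16n$ and $32n$.

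**Proposition 4.1.** For all sufficiently large $n$, there are integers $A$ and $B$ such that
$$A\equiv4^{16n}B\pmod{G_n},\qquad 0<A\le e^{15.96n},\qquad |B|\le e^{-0.245n}A .$$

**Proof.** Let $\ell=O(\ln n)$ be a nonnegative integer that exceeds the error terms in Lemma 3.1. Define the positive rational number
$$M=2^{16n+\ell}\prod_{p\text{ bad}}p^{3\lfloor\log_p(32n)\rfloor}\prod_{p\text{ good}}p^{-h(n/p)} .$$
By Lemmas 3.1, 3.2 and 3.3, the numbers $MS_1,MS_2,MS_3$ are integers, and $MS_3$ is divisible by $2^{32n}=4^{16n}$. Every prime factor of $G_n$ is good, so Lemma 3.4 shows that $G_n$ divides $MS_2$. Put
$$A=MS_1,\qquad B=-MS_3/4^{16n}.$$
The congruence follows from (2.2).

The product over the bad primes is at most $(32n)^{O(\sqrt n)}=e^{o(n)}$. By Lemmas 2.1 and 3.5, $A$ is positive and
$$\frac{\ln A}{n}=16\ln2+\gamma+\alpha+o(1).$$
The constant on the right is less than $11.0904+10.534-5.6691=15.9553$, which gives the bound on $A$.

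Finally, Lemmas 2.1 and 2.2 give
$$\frac{|B|}{A}=\frac{|S_3|}{4^{16n}S_1}\le e^{(\beta-32\ln2-\alpha+o(1))n}.$$
Here the constant is less than $16.2657-22.1807+5.6692=-0.2458$. □

**Proof of the Separation Theorem.** Let $N$ be large. Suppose that $1\le q\le1.002^N$, and that the integer
$$d=q\,4^N-a\binom{2N}{N}$$
satisfies $|d|<1.015^Nq$. Put $n=\lceil N/16\rceil$, take $A$ and $B$ from Proposition 4.1, and consider the integer
$$X=qA-4^{16n-N}dB .$$

Let $G$ be the product of the primes $p$ with $16n<p\le2N$. It divides both $G_n$ and $\binom{2N}{N}$. Therefore $d\equiv q4^N\pmod G$, and
$$X\equiv q\,(A-4^{16n}B)\equiv0\pmod G .$$
By the prime number theorem, $G=e^{16n+o(n)}$.

On the other hand, $16\ln1.015<0.239$, so for large $N$,
$$|4^{16n-N}dB|\le4^{15}e^{(0.239-0.245)n}\,qA<qA .$$
Since $16\ln 1.002<0.032$, it follows that
$$0<X<2qA\le2e^{15.992n}<G$$
for large $N$. This is impossible for a multiple of $G$.

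All the error terms come from Stirling's formula, elementary counting and the prime number theorem. Each has an effective form, so the threshold is effectively computable. This proves the Separation Theorem, and with it the Main Theorem. □

**Remark 1.** The proof rests on the inequality $15.9553<16$, and the cancellation in the One-Arc Lemma is essential to it. If we bounded each residue separately, we would lose the right-hand half of Table 3.2, and the constant would be about 19.94.

**Remark 2.** The endpoints of the four blocks were found by trial, and I do not claim that they or the constants 1.002 and 1.015 are best possible. Whether the nuisance term changes the optimal strategy for some $N$ with $3\le N<N_0$ remains open, but it is now a finite question.
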